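# When Does Adaptive Gradient Compression Help? The Adaptive Compression Problem over All Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive gradient compression lets the length of a message vary with the iteration and with the gradient. Its advantage has mostly been argued by experiments or by comparing upper bounds. This paper determines that advantage over all interactive protocols in which each message encodes one stochastic gradient. The gradient noise has a given spectral decay in an unknown basis. For smooth strongly convex objectives in dimension $d$, we find the smallest total number of bits that reaches a target error, up to logarithmic factors and a start-up term. It is attained by SGD that quantizes in a basis learned during training. Protocols that fix each length before seeing the gradient can need $d$ times more bits. For light-tailed noise and isotropic quadratic objectives, we then characterize, up to logarithmic factors, all sequences of message lengths that reach the target. Long messages should come first, and two lengths suffice for optimality. A constant length or an increasing order can lose polynomial factors.**

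***Index Terms*—Distributed Learning, Communication Budget, Adaptive Compression, Minimax Lower Bounds**

## I. Introduction

In distributed stochastic gradient descent (SGD), uploading gradients often costs more than computing them. Quantization [2] and sparsification [3] shorten each upload. When the whole run has a budget, one must also decide how to divide it among the uploads.

Yan et al. [1] call this the *Adaptive Compression Problem* (ACP). They fix a compressor and minimize an upper bound on the error of SGD. Their algorithm, AC-SGD, gives more bits to larger gradients and to later iterations. They also observe that earlier heuristics disagree on whether bits are best spent early [4] or late [5].

Two questions remain. 1) *Is adaptivity necessary?* A smaller upper bound for one compressor does not exclude an equally good fixed-rate method. 2) *What is a given sequence of message lengths worth* when the encoders and the optimizer are chosen optimally?

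The usual minimax theory cannot distinguish allocations. If only the noise variance $\sigma^2$ is bounded, error $\varepsilon$ on $\mu$-strongly convex objectives needs order $d\sigma^2/(\mu\varepsilon)$ bits, and a fixed rate attains this. The hard instances have isotropic noise. We show that allocation becomes decisive once the noise spectrum decays in a basis that must be learned.

The contributions are as follows.

- **The optimal budget.** We determine it for every spectral profile, up to logarithmic factors and a start-up term (Theorems 1 and 2).
- **The value of looking at the gradient.** Under second-moment assumptions, lengths chosen before the gradient is seen gain nothing from spectral decay. Gradient-dependent lengths gain up to a factor $d$ (Corollary 1).
- **The value of every schedule.** For light-tailed noise and isotropic quadratics, we give a necessary and sufficient condition for a sequence of lengths to reach a target error (Theorem 3).
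- **Early or late.** In that setting, nonincreasing order is always near-optimal. Increasing order and constant rate can each be polynomially worse (Corollaries 2 and 3).

## II. Related Work

**Static and Adaptive Compression.** Unbiased quantizers and sparsifiers appear in [2], [3]. Time-varying compression levels are studied in [1], [4]–[6]. These works analyze or test particular algorithms.

**Compression in a Better Basis.** ATOMO [7] sparsifies in a general atomic decomposition. GradiVeQ [8] learns a linear compressor from uncompressed gradients, and [9] uses known smoothness matrices. The distinction between known and unknown covariance also arises in private mean estimation [10].

**Lower Bounds.** The classical dimension penalty is proved for mean estimation in [11] and for optimization in [12], [13]. Cai and Wei [14] treat arbitrary message lengths for isotropic Gaussian noise without interaction, where order plays no role. Information about a covariance can grow quadratically with the size of a message. This is known for Fisher information [15] and for random projections [16], and it underlies Theorem 3.

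**Techniques.** Our compressor combines online ridge leverage sampling [17] with the potential function of AdaGrad [18]. The subspace learning in Theorem 3 resembles recursive preconditioning [19]. Lemma 5 adapts the spherical-harmonic and iterated-hyperplane argument of Klartag and Regev [20]. Summing information over many hidden vectors also appears in [21].

TABLE I: COMPARISON WITH EARLIER WORK

| | Noise | Message lengths | Minimax lower bound |
|---|---|---|---|
| [1] | bounded variance | depend on time and gradient | no |
| [12], [13] | bounded norm or variance | constant | yes |
| [14] | isotropic Gaussian | any, without interaction | yes |
| This paper | any decay, unknown basis | any schedule, or gradient-dependent | yes |

## III. System Framework and Problem Formulation

### A. Objectives and Noise

A client queried at $x\in\mathbb R^d$ obtains $g=\nabla F(x)+\xi$ with fresh noise $\xi$.

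**Assumption 1** (Smoothness and Strong Convexity)**.** *$F$ is $L$-smooth and $\mu$-strongly convex, and its minimizer satisfies $|x^*|\le R$.*

**Assumption 2** (Noise Profile)**.** *Numbers $\tau_1\ge\dots\ge\tau_d$ are given. There is an unknown matrix $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, such that at every $x$*
$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top\preceq\Sigma,\qquad \sum_{j\ge k}\lambda_j\le\tau_k\quad(1\le k\le d).$$

Thus $\tau_1$ is the usual variance bound, and $\tau_k$ bounds the variance left after removing $k-1$ directions. For a target error $\varepsilon$, put
$$z=\mu\varepsilon,\qquad n=\frac{\tau_1}{z},\qquad \kappa=\frac L\mu,\qquad D(\gamma)=\min_{1\le k\le d}\Big(k+\frac{\tau_k}{\gamma}\Big).$$
Here $n$ is the statistical sample size and $D$ is an effective dimension.

We write $C$ for absolute constants and assume throughout that $\mu R^2\ge C\varepsilon$ and $\tau_d\ge z$. The second condition says that noise at the level of the target is always permitted. Let $\ell=C+\ln(d\kappa n\mu R^2/\varepsilon)$ with $C$ large. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ell$.

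The next assumption is used only for Theorem 3 and its corollaries.

**Assumption 3** (Light Tails)**.** *The law of $\xi$ does not depend on $x$, its covariance is $\Sigma$, and for all $\gamma>0$,*
$$\mathbb E\exp\big(\xi^\top(\Sigma+\gamma I)^{-1}\xi/(8D(\gamma))\big)\le2.$$

Gaussian noise $\mathcal N(0,\Sigma)$ obeying Assumption 2 satisfies it (see Appendix E).

### B. Protocols

The clients are statistically identical, so we list all uploads in one sequence $t=1,\dots,N$. As in [1], the downlink is free.

At step $t$, the earlier messages and public randomness determine a query point, a prefix-free code and a randomized encoder. A client encodes one fresh gradient and sends the codeword $M_t$. The *budget* $B$ bounds the total length on every run. A protocol *succeeds* if, on every admissible instance, the server's output satisfies $F(\hat x)-F(x^*)\le\varepsilon$ with probability at least $3/4$.

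A protocol is *predictable* if each length is determined before the gradient is drawn. It may still depend on all earlier messages. A *schedule* is a sequence of positive lengths $c_1,\dots,c_N$ fixed in advance, and a *fixed rate* is a constant schedule.

## IV. Spectrally Compressed SGD

### A. Compressor Design

The compressor has parameters $\gamma,\Delta>0$ and keeps a public matrix, initially $A_0=\gamma I$. On input $y_t$, let $p_t=\min\{1,y_t^\top A_{t-1}^{-1}y_t\}$.

**Full message.** With probability $p_t$, send $y_t$ exactly and set $A_t=A_{t-1}+y_ty_t^\top/p_t$.

**Sparse message.** Otherwise set $A_t=A_{t-1}$ and expand $y_t$ in an eigenbasis of $A_{t-1}$. Round each coordinate without bias to a neighboring point of $\Delta\mathbb Z$. Send the result as a list of *tokens*, each standing for $\pm\Delta$ in one coordinate.

Let $\hat y_t$ be the decoded vector.

**Lemma 1** (Variance and Length)**.** *Let the inputs be random and possibly dependent on earlier outputs. Put*
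$$Y=\sum_t\mathbb Ey_ty_t^\top,\qquad K=\log_2\det(I+Y/\gamma),\qquad U=\sqrt N\big(4\operatorname{tr}Y^{1/2}+\sqrt{2d\gamma K}\big).$$
*Each $\hat y_t$ is conditionally unbiased, and $\sum_t\mathbb E|\hat y_t-y_t|^2\le\Delta U$. In expectation there are at most $K$ full messages and $U/\Delta$ tokens.*

The proof is in Appendix A.

### B. Compression Level Allocation

Define
$$B^*=\max_k\frac{k\tau_k}{z}+d\,D(z).\tag{1}$$
The first term is the cost of averaging the noise in a known basis. The second charges $d$ bits for each effective direction.

**Algorithm 1** (parameters are set in Appendix B)

1. Set $x_1=0$, $\alpha=1-\mu\eta$ and $w_t=\alpha^{N-t}$.
2. At step $t$, the client rounds its gradient without bias to $g_t'\in\sqrt{z/d}\,\mathbb Z^d$ and compresses $y_t=\sqrt{w_t}\,g_t'$.
3. The server sets $x_{t+1}=x_t-\eta\hat y_t/\sqrt{w_t}$.
4. The output is $\sum_tw_tx_t/\sum_tw_t$.

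**Theorem 1** (Achievable Budget)**.** *Under Assumptions 1 and 2, Algorithm 1 succeeds with $N=O(\ell(n+\kappa))$ gradients and a budget of $O(\ell^4B^*+\ell^2d\kappa)$ bits.*

The proof is in Appendix B.

**Remark 1.** *The expected number of tokens in a sparse message is proportional to $\alpha^{(N-t)/2}\|g_t'\|_1$, with the norm taken in the learned basis. This is the allocation rule of [1] with a different norm. The full messages pay for learning that basis.*

## V. Performance Analysis

The lower bounds hold already for the *isotropic quadratics*
$$F(x)=\tfrac\mu2|x|^2-\langle\theta,x\rangle,\tag{2}$$
the objectives for which [1] studies tightness.

### A. Gradient-Dependent Lengths

**Theorem 2** (Necessary Budget)**.** *Under Assumptions 1 and 2:*

*(a) Every successful protocol has $B=\Omega(B^*)$.*

*(b) Every successful predictable protocol has $B=\Omega(dn)$. A fixed-rate protocol succeeds with $O(\ell^2d(n+\kappa))$ bits.*

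The proof is in Appendices C and D.

**Corollary 1.** *Let $\kappa=O(1)$ and $\tau_k=\max\{\tau_1k^{1-p},z\}$ for a fixed $p\ge2$. Gradient-dependent lengths need only $\tilde O(n+dn^{1/p})$ bits, whereas predictable lengths need $\Omega(dn)$. For $n\ge d^2$ the ratio is $\tilde\Omega(d)$.*

This follows by evaluating (1). No profile gives a ratio above $O(d)$ up to logarithms, because $B^*\ge n$.

### B. Arbitrary Schedules

Theorem 2(b) uses rare large gradients. Under light tails, a schedule can exploit the spectrum. Write $a\wedge b=\min\{a,b\}$.

**Definition 1.** *A schedule is $a$-feasible if, for every $r\in\{1,\dots,d\}$, there are $k\in\{1,\dots,r\}$ and a time $t$ such that*
$$\sum_{s\le t}(c_s\wedge r)(c_s\wedge k)\ge a\,rk^2,\qquad \sum_{s\ge t}(c_s\wedge r)\ge a\,\frac{r\tau_k}{z}.\tag{3}$$

**Theorem 3** (Value of Every Schedule)**.** *There is an integer $\Lambda=\ell^{O(1)}$ with the following property for the objectives (2) under Assumptions 1–3.*

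*(a) If a protocol with schedule $(c_t)$ succeeds, then $(c_t)$ is $\Lambda^{-1}$-feasible.*

*(b) If $(c_t)$ is $\Lambda$-feasible, then some protocol with schedule $(\Lambda c_t)$ succeeds.*

The proof is in Appendices E and F.

Condition (3) describes two tasks in each dimension $r$. The early messages must locate $k$ noisy directions, and the later ones must average the remaining noise. For the first task, a message shorter than $k$ is worth the *square* of its length. For the second, its worth is linear.

## VI. Discussions

### A. Spending Bits Early

**Corollary 2.** *In the setting of Theorem 3, sorting an $a$-feasible schedule into nonincreasing order gives an $(a/2)$-feasible schedule. Moreover, a schedule with two lengths, the longer one first, succeeds with $\tilde O(B^*)$ bits.*

*Proof.* Fix $r$ and its $k$. In the sorted schedule, let $t$ be the first time at which $\sum_{s\le t}(c_s\wedge r)$ reaches half its total. Since $c_s\wedge k$ is nonincreasing, each sum in (3) is at least half of the same sum over all messages.

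For the second claim, let $k_0$ attain $D(z)$. Take $\Lambda k_0$ messages of length $d$, followed by $\lceil\Lambda B^*\rceil$ messages of length one. Then (3) holds with $a=\Lambda$ and $k=k_0\wedge r$, and Theorem 3(b) applies. ∎

No schedule does better, up to logarithms. By (3), an $a$-feasible schedule has total length at least $a\,r\tau_r/z$ for every $r$. Taking $r=d$ shows that it also has total length at least $a\,dD(z)/2$.

### B. The Cost of Other Schedules

Here $\mu R^2/\varepsilon$ is a sufficiently large fixed power of $d$.

**Corollary 3.** *In the setting of Theorem 3:*

*(a) For some profile, $B^*=O(d^{5/3})$, but every successful fixed-rate protocol uses $\tilde\Omega(d^2)$ bits.*

*(b) For some profile, reversing the schedule of Corollary 2 raises the attainable error to $\tilde\Omega(d^{2/5})\,\varepsilon$.*

*Proof.* (a) Let $\tau_1=d^{5/3}z$, let $\tau_k=dz$ for $2\le k\le d^{2/3}$, and let $\tau_k=z$ otherwise. Consider $N$ messages of length $c$. Condition (3) at $r=1$ gives $N=\tilde\Omega(d^{5/3})$. At $r=d$ it gives $Nc=\tilde\Omega(d^2)$ or $Nc^2=\tilde\Omega(d^{7/3})$. In both cases $Nc=\tilde\Omega(d^2)$.

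(b) Let $\tau_k=d^{7/5}z$ for $k\le d^{3/5}$, and $\tau_k=dz$ otherwise. The reversed schedule spends $\tilde O(d^2)$ bits on short messages and then $\tilde O(d^{8/5})$ bits on long ones. Apply (3) with $r=d$ and target $x\varepsilon$, where $1\le x\le d$.

If $k\le d^{3/5}$, the second sum must be $\tilde\Omega(d^{12/5}/x)$. Otherwise the first sum must be $\tilde\Omega(d^{11/5})$, so $t$ falls among the long messages, which must then supply $\tilde\Omega(d^2/x)$ bits. In both cases $x=\tilde\Omega(d^{2/5})$. ∎

### C. Scope

The lower bounds do not cover clients that combine several gradients before encoding, as in error feedback. The algorithms assume that the server can broadcast between uploads, and they store $d\times d$ matrices. The start-up term $d\kappa$ is not claimed to be optimal.

Theorem 3(a) also holds for the full class of Assumption 1, which contains (2). Part (b) is proved only for (2). The hard noise in part (a) is a Gaussian mixture, and we do not know whether purely Gaussian noise is equally hard for every schedule.

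## VII. Conclusion

When gradient noise has structure in an unknown basis, both kinds of adaptivity in AC-SGD give polynomial savings over every fixed-rate protocol. Dependence on the gradient saves up to a factor $d$ under second-moment assumptions. For light-tailed noise and isotropic quadratics, dependence on time alone reaches the same budget, and condition (3) identifies the schedules that work.

## Appendix

### A. Proof of Lemma 1

Both kinds of message are unbiased. Rounding a number $x$ has variance at most $\Delta|x|$ and uses $|x|/\Delta$ tokens on average. It therefore suffices to show
$$\mathbb E\sum_tp_t\le K,\qquad \mathbb E\sum_{t:\,p_t<1}\|y_t\|_1\le U,$$
where the norm is taken in the eigenbasis of $A_{t-1}$.

We have $\mathbb EA_N=\gamma I+Y$. A full message multiplies the determinant by $1+y_t^\top A_{t-1}^{-1}y_t/p_t\ge2$. Concavity of $\log\det$ gives the first bound.

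Let $\Psi(A)=\operatorname{tr}A^{1/2}-d\sqrt\gamma$. Concavity gives $\mathbb E\Psi(A_N)\le\operatorname{tr}Y^{1/2}$. If $0<p_t<1$, then $v=y_t/\sqrt{p_t}$ satisfies $vv^\top\preceq A:=A_{t-1}$. Concavity and operator monotonicity give
$$\Psi(A+vv^\top)-\Psi(A)\ge\tfrac12v^\top(A+vv^\top)^{-1/2}v\ge\tfrac13v^\top A^{-1/2}v.$$
Hence $\mathbb E\sum_{t:\,p_t<1}y_t^\top A_{t-1}^{-1/2}y_t\le3\operatorname{tr}Y^{1/2}$.

An eigenvalue $a\ge2\gamma$ satisfies $\sqrt a\le4(\sqrt a-\sqrt\gamma)$. Apply Cauchy–Schwarz separately to the coordinates with eigenvalue at least $2\gamma$ and to the others. For $p_t<1$ this yields
$$\|y_t\|_1\le\sqrt{4\Psi(A_N)\,y_t^\top A_{t-1}^{-1/2}y_t}+\sqrt{2d\gamma p_t}.$$
Summing, taking expectations and using Cauchy–Schwarz again gives the second bound. ∎

### B. Proof of Theorem 1

Let $W=\sum_tw_t$ and $B_0=\ell^2B^*+d\kappa$. For a large constant $C_1$, choose
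$$N=\lceil C_1\ell(n+\kappa)\rceil,\quad \eta=\frac{\ell}{\mu N},\quad \gamma=Wz,\quad \Delta=\frac{\sqrt{NWz/B_0}}{C_1\ell}.$$
First ignore the budget. Let $\bar e=W^{-1}\sum_tw_t\mathbb E[F(x_t)-F(x^*)]$, which is finite because the rounding errors are bounded.

The conditional covariance of $g_t'$ is at most $\Sigma'=\Sigma+(z/d)I$, whose tail sums are at most $2\tau_k$. Thus $Y\preceq W\Sigma'+Q$ with $Q\succeq0$ and $\operatorname{tr}Q\le2LW\bar e$. Since $\lambda_{2k-1}(\Sigma')\le2\tau_k/k$, we have $\operatorname{tr}\Sigma'^{1/2}\le C\ell\max_k\sqrt{k\tau_k}$. Subadditivity of $\log\det(I+\cdot)$ and of $\operatorname{tr}(\cdot)^{1/2}$ gives
$$K\le C\big(\ell D(z)+\kappa\bar e/\varepsilon\big),\qquad U\le C\sqrt{NWzB_0}\,(1+\bar e/\varepsilon).$$

Strong convexity gives
$$\mathbb E|x_{t+1}-x^*|^2\le\alpha\,\mathbb E|x_t-x^*|^2-2\eta\,\mathbb E[F(x_t)-F(x^*)]+\eta^2\,\mathbb E|\hat y_t|^2/w_t.$$
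Multiply by $w_t$ and sum. Using $W\ge1/(2\mu\eta)$ and Lemma 1,
$$\bar e\le\mu R^2e^{-\ell}+\eta\Big(\tau_1+L\bar e+\frac{\Delta U}{2W}\Big)\le\frac{\varepsilon}{1000}+\frac{C}{C_1}(\varepsilon+\bar e).$$
So $\bar e\le\varepsilon/100$. By convexity and Markov's inequality, the output is $\varepsilon$-optimal with probability at least $0.99$.

Next, $\sum_t\mathbb E|g_t'|^2\le\alpha^{-N}\operatorname{tr}Y\le e^{O(\ell)}z$. With probability $0.99$, every $g_t'$ therefore fits in $O(d\ell)$ bits. A token takes $O(\ell)$ bits and a header takes $O(1)$. The expected total is
$$O(d\ell K+\ell U/\Delta+N)=O(\ell^2B_0).$$
Abort, using a reserved codeword, if a gradient does not fit or if the total would exceed 100 times this bound. The budget then holds on every run, and the success probability is at least $0.97$. ∎

### C. Tools for the Lower Bounds

Information is measured in nats and is conditioned on the public randomness. Write $\Pi_t=(M_1,\dots,M_t)$ and $\Pi=\Pi_N$. The entropy $\mathsf H(\Pi)$ is at most $B$.

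We use (2) with $g=\mu x-Z_t$. Given the instance, the $Z_t$ are i.i.d. in a coordinate subspace $\mathbb R^r$ and have mean $\theta$. Success means $|\mu\hat x-\theta|^2\le2z$. Put $C_0=e^{20}$.

**Lemma 2.** *Suppose $\theta\sim\mathcal N(0,(C_0z/r)I_r)$ and the noise is admissible with probability at least $0.9$. Then a successful protocol has $I(\theta;\Pi)>r$.*

*Proof.* Markov's inequality gives $|\theta|\le\mu R$ with probability $0.99$, so the overall success probability exceeds $1/2$. A ball of radius $\sqrt{2z}$ has prior mass at most $(2e/C_0)^{r/2}$. If $I(\theta;\Pi)\le r$, Fano's inequality bounds the success probability by $(r+\ln2)/(9r)<1/4$. ∎

We use three facts about a standard Gaussian matrix $\Theta$ and any $\Pi$ jointly distributed with it.

**(G1)** Let $\Theta'=\sqrt\beta\,\Theta+\sqrt{1-\beta}\,\Xi$, where $\Xi$ is standard Gaussian and independent of $(\Theta,\Pi)$. Then $I(\Theta';\Pi)\le\beta I(\Theta;\Pi)$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup [22].

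**(G2)** Let $P$ be a random orthogonal projection, independent of $(\Theta,\Pi)$, with $\mathbb EP\preceq\beta I$. Then $I(\Theta P;\Pi\mid P)\le\beta I(\Theta;\Pi)$.

This is the entropic Brascamp–Lieb inequality [23]. To see it, write relative entropy as the integral of the mean squared relative score along the same semigroup. The score of a marginal is a conditional expectation of the projected score. Apply Jensen's inequality and average over $P$.

**(G3)** Let $f$ take values in $[0,1]$, let $\xi,u$ be independent standard Gaussian vectors, and let $\rho^2<1$. Then
$$\mathbb E_\xi\ln\mathbb E_uf\big(\rho\xi+\sqrt{1-\rho^2}\,u\big)\ge\frac{\ln\mathbb Ef(u)}{1-\rho^2}.$$
This follows from Borell's reverse hypercontractivity $\|T_\rho f\|_0\ge\|f\|_{1-\rho^2}$ [24] and from $f^{1-\rho^2}\ge f$.

Most of our instances have the form
$$Z_t=\sigma_1h_{J_t}+\sigma_0\omega_t+\sum_k\sqrt{v_k}\,G_ku_{t,k},\qquad \sigma_1^2=\frac{C_0mz}{r}.\tag{4}$$
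The parameters $H=[h_1,\dots,h_m]$ and $G_k$ are independent standard Gaussian matrices with $r$ rows. The index $J_t$ is uniform on $\{1,\dots,m\}$, and $\omega_t,u_{t,k}$ are fresh standard Gaussian vectors. The mean $\theta=(\sigma_1/m)\sum_jh_j$ has the law required in Lemma 2.

Let $\mathcal C$ consist of all $J_t$ and all $G_k$, and put $\Phi(t)=I(H;\Pi_t\mid\mathcal C)$.

**Lemma 3.** *Given $(\mathcal C,\Pi_t)$, the $h_j$ are independent. Moreover, $I(\theta;\Pi)\le\Phi(N)/m$.*

*Proof.* The likelihood of a transcript is a product of factors, each involving one $h_j$. This gives independence. By the entropy power inequality [25], the conditional differential entropy of $m^{-1/2}\sum_jh_j$ is at least the average of those of the $h_j$. Their prior entropies are equal, so $I(\theta;\Pi\mid\mathcal C)\le\Phi(N)/m$. Finally, $\theta$ is independent of $\mathcal C$. ∎

**Lemma 4.** *If $\sigma_0>0$ and $0<\beta<1$, then for every $t_0$,*
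$$(1-\beta)\Phi(N)\le\Phi(t_0)+\frac{2\sigma_1^2}{\beta\sigma_0^2}\sum_{t>t_0}\big(\mathsf H(M_t\mid\Pi_{t-1})\wedge r\big).$$

*Proof.* Condition on $\mathcal C$. Put $\rho^2=\sigma_1^2/(\beta\sigma_0^2)$ and $X_j=\sigma_1h_j+\rho\sigma_0\xi_j$, with new standard Gaussian vectors $\xi_j$. By (G1), $I(X;\Pi)\le\beta\Phi(N)$. The chain rule then gives
$$(1-\beta)\Phi(N)\le\Phi(t_0)+\sum_{t>t_0}I(H;M_t\mid\Pi_{t-1},X).$$

Each summand is at most the expected divergence of the law of $M_t$ given $(H,\Pi_{t-1})$ from any prediction based on $(\Pi_{t-1},X)$. If $\rho^2\le1/2$, predict by running the encoder with $X_{J_t}+\sqrt{1-\rho^2}\,\sigma_0\omega$ in place of the first two terms of (4). Applying (G3) to each codeword bounds the summand by $2\rho^2\mathsf H(M_t\mid\Pi_{t-1})$. For $\rho^2>1/2$ this bound is trivial.

Alternatively, predict by omitting $\sigma_1h_{J_t}$. This gives the bound $r\sigma_1^2/(2\sigma_0^2)\le2\rho^2r$. ∎

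### D. Proof of Theorem 2

(a) Fix $r$. Use (4) with $m=1$, $\sigma_0^2=\tau_r/r$ and no $G_k$. Lemma 4 with $\beta=1/2$ and $t_0=0$ gives $I(\theta;\Pi)\le8C_0zB/\tau_r$. By Lemma 2, $B=\Omega(r\tau_r/z)$. In particular $B=\Omega(d)$.

Now let $m\le d$ be the largest index with $\tau_m\ge100C_0mz$, or $m=0$ if there is none. If $m\ge1$, use (4) with $r=d$ and only its first term. The covariance has rank below $m$, and its trace is at most $\tau_m$ with probability $0.99$. Lemmas 2 and 3 give $B>md$.

If $m<d$, then $D(z)\le C(m+1)$. If $m=d$, then $dD(z)\le2d\tau_d/z$. In both cases $B=\Omega(B^*)$.

(b) Put $p=100C_0/n$. If $p\ge1$, the bound $B=\Omega(d)$ suffices. Otherwise draw $\theta$ as in Lemma 2 with $r=d$, and let $Z_t=J_t\theta/p$ with $J_t\sim\mathrm{Bernoulli}(p)$. The covariance has rank one. Its trace is at most $|\theta|^2/p$, which is at most $\tau_1$ with probability $0.99$.

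Given the $J_t$, a message with $J_t=0$ carries no new information about $\theta$. A predictable length $c_t$ is independent of $J_t$. Therefore
$$I(\theta;\Pi)\le\sum_t\mathbb E[c_tJ_t]\le pB,$$
and Lemma 2 gives $B>d/p$.

For the upper bound, send every $g_t'$ of Appendix B in full. ∎

### E. Proof of Theorem 3(a)

The idea is that a small random part of a noise matrix $G_k$ suffices to predict short messages well, while by (G2) that part accounts for little of what the transcript reveals.

**Lemma 5** (Random Subspaces)**.** *Let $f:\mathbb R^w\to[e^{-b},1]$ be Borel, where $b\ge\ln w$ is an even integer and $w\ge3$. Let $E$ be a uniform subspace of dimension $s$, with $Cb\ln w\le s\le w$. Let $u$ be standard Gaussian, and let $u_E$ be $|u|$ times an independent uniform unit vector of $E$. Then*
$$\mathbb E_E\ln\mathbb E[f(u_E)\mid E]\ge\ln\mathbb Ef(u)-Cb^2/s.$$

*Proof.* After averaging over the radius, we may work on the sphere. Consider $\varphi:S^{i-1}\to[e^{-b},1]$ with mean $p$, where $s<i\le w$. Let $\bar\varphi$ be its mean over a uniform hyperplane section, viewed as a function of the unit normal.

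The map $\varphi\mapsto\bar\varphi$ annihilates spherical harmonics of odd degree. On even degree $j$ it acts by a scalar of modulus
$$\frac{1\cdot3\cdots(j-1)}{(i-1)(i+1)\cdots(i+j-3)}.$$
This modulus decreases in $j$ and is at most $(j/i)^{j/2}$ for $j\le i$ (see [20]). Also, a harmonic $Y$ of degree $j$ satisfies $\|Y\|_q\le q^{j/2}\|Y\|_2$ for $q\ge2$ [26].

Let $\varphi_j$ be the degree-$j$ part of $\varphi$. For $1\le j\le b$, Hölder's inequality with $q=2b/j$ gives
$$\|\varphi_j\|_2\le q^{j/2}p^{1-1/q}\le p(2eb/j)^{j/2}.$$
So the degree-$j$ part of $x=\bar\varphi/p$ has $L^2$ norm at most $(6b/i)^{j/2}$. Since $\|\varphi\|_2\le pe^{b/2}$, the degrees above $b$ have total $L^2$ norm at most $(3b/i)^{b/2}$. Hence $\mathbb E(x-1)^2\le Cb^2/i^2$.

For $q=2\ln w$, the degrees from 2 to $b$ have total $L^q$ norm at most $\sum_{j\ge2}(6qb/i)^{j/2}\le1/(4e)$. Markov's inequality for the low and high degrees gives $\Pr(x<1/2)\le17/w^2$. Since $\mathbb Ex=1$ and $x\ge e^{-b}$,
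$$\mathbb E[-\ln x]=\mathbb E[x-1-\ln x]\le\mathbb E(x-1)^2+b\Pr(x<1/2)\le Cb^2/i^2.$$
Generate $E$ by successive uniform hyperplanes and sum over $i>s$. ∎

**Step 1: Dividing time.** Let $a=\ell^{-12}$, and suppose the schedule is not $(a^2/2)$-feasible. Rounding the offending $r$ down, we get a power of two $r$ for which (3) with constant $a^2$ fails for all $(k,t)$.

Below, $k$ ranges over powers of two up to $r$. Put
$$\bar c_t=c_t\wedge r,\qquad P_k(t)=\sum_{s\le t}\bar c_s(c_s\wedge k).$$
Let $T_k$ be the first $t$ with $P_k(t)\ge ark^2$, or $N+1$ if there is none. Since $P_k\le P_{2k}\le2P_k$, the times $T_k$ are nondecreasing, and
$$\sum_{t\ge T_k}\bar c_t<\frac{a^2r\tau_k}{z},\qquad P_k(T_{2k}-1)<4ark^2,\tag{5}$$
the second inequality being for $k<r$. If $T_{2k}\le N$, then
$$2k\sum_{t\ge T_k}\bar c_t\ge P_{2k}(T_{2k})-P_{2k}(T_k-1)\ge2ark^2,$$
and (5) gives $\tau_k>kz/a$.

Let $K$ be the largest $k$ with $T_k\le N$, or $K=1$ if there is none. Put $m=\max\{1,K/8\}$. If $m>1$, then $\tau_{4m}>4mz/a$.

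**Step 2: The instance.** Let $k_1$ be the smaller of $r$ and the least power of two above $\ell^5$. Use (4) with $\sigma_0^2=\tau_r/(4r)$. For each $k_1\le k<r$, include a matrix $G_k$ with $k/4$ columns and $v_k=4\tau_k/(\ell^2rk)$.

With probability at least $0.9$,
$$\sum_k\frac{v_k\|G_k\|_F^2}{\tau_k}\le\frac12,\qquad \max_j|\sigma_1h_j-\theta|^2\le\frac{\tau_{4m}}4.$$
The first bound is Markov's inequality. The second follows from Gaussian tails and is omitted when $m=1$, since the mixture term is then constant.

To check Assumption 2, fix $j\le r$. The terms with $k\le j$, together with the mixture term if $4m\le j$, have total rank below $j$. The other terms have total variance at most $\tau_j$. For $j>r$ the tail sum is zero.

To check Assumption 3, let $\chi(v)=v^\top(\Sigma+\gamma I)^{-1}v$. Each centered atom $v$ of the mixture satisfies $vv^\top\preceq m\Sigma$. So $\chi(v)\le m\wedge(\tau_{4m}/\gamma)\le D(\gamma)$. For the Gaussian part $v'$, the quadratic form $\chi(v')$ has mean at most $D(\gamma)$, so $\mathbb Ee^{\chi(v')/(4D(\gamma))}\le\sqrt2$. Now use $\chi(v+v')\le2\chi(v)+2\chi(v')$ and $e^{1/4}\sqrt2<2$.

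The term $\sigma_0\omega_t$ limits the conditional information in one sample to $\frac r2\ln(\mathbb E|Z_t|^2/(r\sigma_0^2))\le r\ell$. Thus message $t$ carries at most $\ell\bar c_t$ nats about the parameters. In particular,
$$\Phi(T_{k_1}-1)\le\ell ark_1^2\le C\ell^{11}ar.\tag{6}$$

**Step 3: One scale.** Fix $k_1\le k<r$ with $k\le K$. Let $w=k/4$ and $\beta=1/\ell$, and let $s$ be the power of two in $(\beta w/2,\beta w]$. Divide the $h_j$ into $m/s$ groups of size $s$.

Fix a group $\mathcal G$ and put $\Theta=[H_{\mathcal G},G_k]$. Condition on all $J_t$ and on all other parameters. Set
$$\delta^2=\sigma_1^2/v_k,\qquad \rho^2=\frac{\delta^2}{\beta w}=\frac{C_0\ell^3mz}{\tau_k}.$$
Independently draw a uniform $s$-dimensional subspace $E\subset\mathbb R^w$ and standard Gaussian vectors $\xi_j\in\mathbb R^w$ for $j\in\mathcal G$. Let $X$ consist of $E$, the $\xi_j$, the restriction of $G_k$ to $E$, and the vectors $\delta h_j+\rho G_k\xi_j$.

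Given $E$ and the $\xi_j$, observing $X$ means observing $\Theta P$. Here $P$ projects onto the span of $\{0\}\times E$ and the vectors $(\delta e_j,\rho\xi_j)$.

By rotation invariance in $\mathbb R^w$, the matrix $\mathbb EP$ is block diagonal, and its second block is at most $(2s/w)I$. The first block of $P$ is $\delta^2(\delta^2I+\rho^2S)^{-1}$, where $S$ is an $s\times s$ Wishart matrix with $w-s$ degrees of freedom. Since $\mathbb ES^{-1}=I/(w-2s-1)$, we get $\mathbb EP\preceq2\beta I$. By (G2) and the chain rule, for $t_1\le t_2$,
$$(1-2\beta)I(\Theta;\Pi_{t_2})\le I(\Theta;\Pi_{t_1})+\sum_{t_1<t\le t_2}I(\Theta;M_t\mid\Pi_{t-1},X).\tag{7}$$

We claim that
$$I(\Theta;M_t\mid\Pi_{t-1},X)\le\psi_t+C\ell\rho^2\bar c_t\mathbf 1\{J_t\in\mathcal G\},\qquad \psi_t=\frac{C\ell^4\bar c_t(c_t\wedge k)}k.\tag{8}$$
The bound $\ell\bar c_t$ suffices if $c_t>s/\ell^2$. It also suffices if $J_t\in\mathcal G$ and $\rho^2>1/2$.

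Otherwise let $b$ be the least even integer above $c_t+\ln w$. Fix $(\Theta,\Pi_{t-1})$. Let $f_o(u)$ be the probability of codeword $o$ when $u_{t,k}=u$, and put $p_o=\mathbb Ef_o(u)$ and $\tilde f_o=\max\{f_o,e^{-b}\}$. For $J_t\in\mathcal G$, define
$$q_o=\mathbb E\Big[\tilde f_o\big(\rho\xi_{J_t}+\sqrt{1-\rho^2}\,u_E\big)\,\Big|\,E,\xi_{J_t}\Big].$$
For $J_t\notin\mathcal G$, use $\rho=0$ here and in the next display.

The encoder depends on $\Theta$ only through $\delta h_{J_t}+G_ku$. Hence $q_o$ is a function of $(X,\Pi_{t-1})$. Also $\sum_oq_o\le1+1/w$. Lemma 5 followed by (G3) gives
$$\mathbb E_{E,\xi}\ln q_o\ge\ln p_o-2\rho^2b-Cb^2/s.$$
So the expected divergence of $(p_o)$ from the normalized $(q_o)$ is at most $2\rho^2b\,\mathbf 1\{J_t\in\mathcal G\}+Cb^2/s+1/w$. Since $b\le C\ell c_t$, this proves (8).

The same argument with an empty group and $t_1=0$ gives $I(G_k;\Pi_t\mid H)\le2\sum_{t'\le t}\psi_{t'}$. Because $G_k$ and $H$ are independent,
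$$I(H_{\mathcal G};\Pi_t\mid G_k)\le I(\Theta;\Pi_t)\le I(H_{\mathcal G};\Pi_t\mid G_k)+2\sum_{t'\le t}\psi_{t'}.$$
Average over the conditioned variables. By the independence in Lemma 3, the left sides then sum over the groups to $\Phi(t)$. Summing (7) over the groups and using (5) and (8) yields
$$(1-2\beta)\,\Phi(T_{2k}-1)\le\Phi(T_k-1)+C\ell^5amr.\tag{9}$$

**Step 4: Conclusion.** Lemma 4 and (5) give
$$(1-\beta)\Phi(N)\le\Phi(T_r-1)+C\ell a^2mr.$$
There are at most $2\ell$ scales, so the factors $(1-2\beta)^{-1}$ multiply to $O(1)$. With (6) and (9), we obtain $\Phi(N)\le C\ell^{11}amr\le mr$. Lemma 3 gives $I(\theta;\Pi)\le r$, so by Lemma 2 the protocol does not succeed. ∎

### F. Proof of Theorem 3(b)

All queries are at $0$, so each client sees $Z=\theta-\xi$. We run one procedure for each power of two $r\le d$, in parallel and with independent public randomness. Fix $r$, take $(k,t)$ from (3), and put $m=\lceil\ell^5\rceil r$ and $q=4\ell$.

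There are $O(\ell^2)$ bad events below, each of probability $O(\ell^{-3})$. We work outside them.

**Step 1: Sketching.** Let $\Gamma\in\mathbb R^{m\times d}$ have public independent $\mathcal N(0,1/m)$ entries. Put $S=\Sigma+\theta\theta^\top$, $\gamma=\tau_k/k$ and $\chi=Z^\top(S+\gamma I)^{-1}Z$. Since $D(\gamma)\le2k$, Assumption 3 gives $\|\chi\|_q\le Cqk$.

Write $Z=Z'+Z''$ with $Z''=\gamma(S+\gamma I)^{-1}Z$. Then $|Z''|^2\le\gamma\chi$, and $|AZ'|^2\le\|ASA^\top\|\chi$ for every matrix $A$. Markov's inequality over $\Gamma$ gives $\||\Gamma Z''|^2\|_q\le Cq^2\tau_k$.

Fix such a $\Gamma$. For every orthogonal projection $P$, the vector $y=P\Gamma Z$ then satisfies
$$\||y|^2\|_q\le T:=Cq^2(kg+\tau_k),\qquad g=\|\mathbb Eyy^\top\|.\tag{10}$$
Splitting at $|y|^2=eT$ also gives
$$\|\mathbb E|y|^2yy^\top\|\le eTg+e^{2-q}T^2\le CT^2/k.$$

**Step 2: Messages.** At step $s$, let $c=c_s\wedge r$. The client sends $2c$ inner products of $y$ with fresh public standard Gaussian vectors $a_i\in\mathbb R^m$. These give two conditionally independent copies $Q,Q'$ of $c^{-1}\sum_{i\le c}\langle a_i,y\rangle a_i$. Given $y$, Gaussian moment calculations give
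$$\mathbb EQ=y,\qquad \mathbb EQQ^\top\preceq2yy^\top+\frac{|y|^2}{c}I,\qquad \||Q|^2\|_q\le\frac{Cq^2m|y|^2}{c}.\tag{11}$$

**Step 3: Removing noisy directions.** Start with $P=I$. Give message $s$ the weight $\pi_s=(c_s\wedge r)(c_s\wedge k)$. Let $W=\ell^{C_2}mk^2$ for a large constant $C_2$. By (3), the messages before $t$ contain $\lceil5\ell\rceil$ consecutive batches, each of total weight between $W$ and $2W$.

During a batch, keep $P$ fixed. Estimate $\mathbb Eyy^\top$ by the $\pi$-weighted average of $X_s=(QQ'^\top+Q'Q^\top)/2$. Equations (10) and (11) imply
$$\|\mathbb EX_s^2\|\le CmT^2/\pi_s,\qquad \pi_s\big\|\|X_s\|\big\|_q\le Cq^2mkT.$$
For independent centered symmetric $m\times m$ matrices $S_i$, Theorem I of [27] states that
$$\Big(\mathbb E\big\|\textstyle\sum_iS_i\big\|^2\Big)^{1/2}\le C\sqrt{\ln m}\,\big\|\sum_i\mathbb ES_i^2\big\|^{1/2}+C\ln m\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$
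A batch has at most $e^q$ messages, so the root mean square error in operator norm is at most $C\ell^3T(\sqrt{m/W}+mk/W)$. Outside a bad event, the error is therefore at most $(g+\gamma)/10$.

Restrict the estimate to the range of $P$. Remove from that range its top $k'$ eigenvectors, or all of them if there are fewer. Choose $k'=O(q^2k)$ so that $T/k'\le(g+\gamma)/4$. Since $\operatorname{tr}\mathbb Eyy^\top\le T$, Weyl's inequality bounds the new value of $g$ by
$$T/k'+(g+\gamma)/5\le(g+\gamma)/2.$$
Initially $g\le e^{2\ell}z$ by Markov's inequality, and $\gamma\ge z/d$. After all batches, $g\le2\gamma$. Thus
$$\mathbb E|y|^2\le C\ell^2\tau_k,\qquad \dim\ker P\le C\ell^3k.$$

**Step 4: Averaging.** From time $t$ onward, average the vectors $Q$ with weights $c_s\wedge r$ until the total weight reaches $\Lambda r\tau_k/z$. By (11) and Markov's inequality, for $\Lambda$ large enough the result is
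$$\hat y=P\Gamma\theta+\zeta,\qquad |\zeta|^2\le z/\ell^2.\tag{12}$$

Add one final procedure with $m=\lceil\ell^5\rceil$ and $P=I$, in which clients send all of $\Gamma Z$. Condition (3) at $r=1$ supplies $\Lambda n$ messages, so plain averaging gives (12) again.

**Step 5: Decoding.** Process the procedures in decreasing order of $r$, ending with the final one. Maintain an estimate $\hat\theta$ and an unresolved subspace $V$, initially $0$ and $\mathbb R^d$. Let $e$ be the component of $\theta-\hat\theta$ orthogonal to $V$.

At each stage, $\Gamma$ is independent of $(V,e)$, and $m\ge C\ell(\dim V+\ell)$. Let $\Gamma_V^+:\mathbb R^m\to V$ be the pseudoinverse of $\Gamma$ restricted to $V$. The vector $\Gamma e$ is independent of that restriction. Standard Gaussian bounds therefore give
$$\|\Gamma_V^+\|\le2,\qquad |\Gamma_V^+\Gamma e|^2\le|e|^2/(2\ell).$$

Update
$$\hat\theta_{\rm new}=\hat\theta+\Gamma_V^+(\hat y-\Gamma\hat\theta),\qquad V_{\rm new}=\Gamma_V^+\ker P.$$
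By (12),
$$\theta-\hat\theta_{\rm new}\in e-\Gamma_V^+(\zeta+\Gamma e)+V_{\rm new}.$$
Since $e\perp V$, it follows that $|e_{\rm new}|^2\le(1+1/\ell)|e|^2+8z/\ell^2$. After at most $2\ell$ stages, $V=\{0\}$ and $|\theta-\hat\theta|^2\le Cz/\ell\le z$. The server outputs $\hat\theta/\mu$.

Only $e^{O(\ell)}$ real numbers are sent, and outside a bad event all have magnitude at most $e^{O(\ell)}\sqrt z$. Rounding each to $O(\ell)$ bits changes the estimates in Steps 3 and 4 by less than the slack left there. Each message therefore fits in $\Lambda c_s$ bits. ∎
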